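# A Dimension-Free Bound on the Number of Least-Squares Problems Needed to Minimize a Sum of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $N$ Euclidean norms of affine functions of $n$ variables, to relative accuracy $\delta$, by solving $O(\rho^{2/3}\log^7(2N/\delta))$ weighted least-squares problems and computing $O(\log^2(2N/\delta))$ sets of block leverages. Here $\rho\le\min(n,N)$ is, up to a constant factor, the largest number of terms that can be simultaneously essential in a weighted least-squares problem. The algorithm is deterministic and is analyzed in exact arithmetic. The two counts depend in no other way on $n$ or on the data. One consequence is a nearly linear time algorithm for the geometric median when a fixed fraction of the coordinates is missing at random. Given an oracle for the weights, which is not claimed to be efficient, we also obtain the exponent $1/2$ for a sequential variant of $\rho$.

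## 1. Introduction

Ben-Tal, Teboulle, and Yang [5] studied the minimization of a sum of $N$ Euclidean norms of affine functions on $\mathbb R^n$. This class contains discretized limit analysis and the Fermat–Weber problem. Their CSSA algorithm smooths every term with one parameter $\varepsilon$ and solves a sequence of weighted least-squares problems. They proved that it converges to a point with error at most $N\varepsilon$. The proof rests on a result of [4]: every weighted least-squares solution is an average of solutions of square subsystems. They did not estimate how many least-squares problems are needed for a prescribed relative accuracy $\delta$.

Several such estimates have appeared since. We quote them without logarithmic factors. Beck [3] proved a sublinear rate for CSSA, and Chin et al. [8] gave a method using $N^{1/3}\delta^{-O(1)}$ least-squares problems. Interior-point methods use $\sqrt N$ [21]; see also [1]. For sums of absolute values, Lee and Sidford [15] reduced this to $\sqrt n$, and a semidefinite analogue of their barrier is given in [20]. For general sums of Euclidean norms, Manoj and Ovsiankin [17] obtained $\sqrt n/\delta$ and asked for $\sqrt n\log(1/\delta)$.

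All these bounds grow like a power of $N$, $n$, or $1/\delta$. The exception known to us is the Fermat–Weber problem, which Cohen et al. [9] solve to high accuracy in nearly linear time in any dimension. Their argument uses the fact that all the matrices are multiples of the identity.

We show that this exception is one case of a general principle: the work is controlled by the size of the largest irredundant subsystem, counted in *terms* and not in rows. We measure this size by the *block rank* $\rho$, introduced in Section 2. The main result, Theorem 5.1, says that for arbitrary data, and up to powers of $\log(N/\delta)$,

- $\rho^{2/3}$ least-squares problems with matrix weights suffice;
- $\rho^{5/3}$ least-squares problems with the scalar weights of CSSA suffice.

In both cases a polylogarithmic number of leverage computations is also used. The first bound is smaller than $\sqrt N$ when $\rho\ll N^{3/4}$, and smaller than the bound sought in [17] when $\rho\ll n^{3/4}$. It does not settle that question in the worst case $\rho=n$, and it brings no gain for plate problems.

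The algorithm is given in Section 3 and analyzed in Section 4. Each term has its own smoothing parameter, driven by the slack in its dual constraint. The new point is that this keeps the smoothing error small while the level sets stay only about $\rho$ smoothing lengths wide.

The other tools are known. The starting procedure is a block form of the Lewis weight iteration of Cohen and Peng [11]. In Section 5 the smoothed problems are solved by the ball acceleration of Carmon et al. [7], which builds on [18]. Acceleration of this kind was combined with Lewis weights in [13] and [16], with bounds that grow as a power of $n$. Section 6 contains the oracle result. We have not optimized the constants or the logarithms, and we report no numerical experiments.

## 2. The Block Rank of a Sum of Norms

Consider the problem

$$\text{(P)}\qquad f^*=\min\Big\{f(x):=\sum_{i=1}^N|r_i(x)| : x\in\mathbb R^n\Big\},\qquad r_i(x)=A_ix-b_i,$$

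where $|\cdot|$ is the Euclidean norm and each $A_i\ne0$ has any number of rows. The weighted norms of [5] are absorbed in $A_i$ and $b_i$. Put

$$M_i=A_i^TA_i,\qquad M(v)=\sum_i v_iM_i .$$

As in [5], we assume that $M(\mathbf 1)$ is positive definite, where $\mathbf 1=(1,\dots,1)$. We denote a minimizer by $x^*$ and write $|h|_H=(h^THh)^{1/2}$.

For positive weights $v$, the *block leverage* of term $i$ is

$$\sigma_i(v)=\max_{h\ne0}\frac{v_i|A_ih|^2}{h^TM(v)h}=v_i\,\lambda_{\max}\big(A_iM(v)^{-1}A_i^T\big). \tag{2.1}$$

It is the spectral norm of the $i$th diagonal block of the hat matrix. The *block rank* is

$$\rho=\sup_{v>0}\sum_i\sigma_i(v). \tag{2.2}$$

In the language of [14], it is the largest total sensitivity of the weighted least-squares forms. Replacing $\lambda_{\max}$ by the trace makes the sum equal to $n$. Hence $1\le\rho\le\min(n,N)$.

Call a set $J$ of terms *essential* if there are positive weights $v_j$, $j\in J$, such that each $i\in J$ has a vector $h$ with
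$$v_i|A_ih|^2>\sum_{j\in J\setminus\{i\}}v_j|A_jh|^2 .$$
The nonsingular square subsystems of [4] are examples, when every term has one row.

**Lemma 2.1.** *The largest size $m$ of an essential set satisfies $\rho/4\le m\le2\rho$.*

*Proof.* If $J$ is essential, give the remaining terms very small weights. Then $\sigma_i>1/2$ for all $i\in J$, so $m\le2\rho$.

Conversely, fix $v$ and choose $h_i$ with $h_i^TM(v)h_i=1$ and $v_i|A_ih_i|^2=\sigma_i$. Select each term $j$ independently with probability $\sigma_j/2$, and give it weight $v_j/\sigma_j$. At $h_i$, term $i$ contributes $1$ if selected, and the other selected terms contribute at most $1/2$ in expectation. So with probability at least $\sigma_i/4$, term $i$ is selected and exceeds the others at $h_i$. The terms for which this happens form an essential set of expected size at least $\sum_i\sigma_i/4$. □

**Example 1: Location with Weighted Norms.** Suppose that $k$ facilities are to be placed in $\mathbb R^p$, and that each link has its own norm $|\cdot|_{D_i}$ with $I\preceq D_i\preceq\gamma I$. Then $n=kp$ and $M_i=B_i\otimes D_i$, with $B_i\succeq0$ of order $k$. Each $\sigma_i$ is at most $\gamma$ times the corresponding leverage for the matrices $B_i$. Thus $\rho\le\gamma k$ for all $p$ and $N$. For the Fermat–Weber problem, $\rho=1$. By (2.1), linear equality constraints on $x$ cannot increase $\rho$.

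**Example 2: Distances to Flats.** Let the terms be distances to affine subspaces of dimension at most $q<n$. Then $M_i$ is a projection of rank at least $n-q$, and $M(v)\preceq(\sum_jv_j)I$. Each nonzero eigenvalue of $v_iA_iM(v)^{-1}A_i^T$ is therefore at least $v_i/\sum_jv_j$. Subtracting $n-q-1$ of them from the trace and summing over $i$ gives $\rho\le q+1$.

**Example 3: Geometric Median with Missing Data.** Let $A_i$ select the set $O_i$ of observed coordinates of the $i$th point. Let $\ell$ be the greatest length of a sequence of points in which each observes a coordinate that no earlier one observes. We claim that $\rho\le\ell$.

Order the points by independent exponential clocks with rates $v_i$. Then $v_i/\sum_{j:\,c\in O_j}v_j$ is the probability that $i$ is the first to observe $c\in O_i$, and $\sigma_i$ is the maximum of this ratio over $c$. So $\sigma_i$ is at most the probability that $i$ observes a new coordinate. Summing proves the claim.

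Now let each entry be missing independently with probability $\pi\in(0,1)$, and discard empty points and unobserved coordinates. A sequence of length $l$ exists with probability at most $(Nn)^l\pi^{l(l-1)/2}$. Hence, with probability at least $1-1/(Nn)$,

$$\rho\le 1+4\log(Nn)/\log(1/\pi). \tag{2.3}$$

**Example 4: Dense Blocks.** Suppose that $m\le N$ and $M_i\preceq\gamma\sum_{j\in J}M_j$ for every $i$ and every set $J$ of $m$ terms. Order the weights decreasingly and put $V=v_m+v_{2m}+\cdots$. Then $M(v)\succeq VM_i/\gamma$ and $\sum_{i\ge m}v_i\le mV$. Consequently $\rho\le(1+\gamma)m$.

For independent standard Gaussian $p\times n$ blocks with $p\ge64\log N$, take $m=\lceil4n/p\rceil$. The singular value bounds in [12] and a union bound give $\gamma=64$, and so $\rho\le65\lceil4n/p\rceil$, with probability at least $1-2e^{-n/16}$.

**Example 5: Plates.** If every block has at most $p$ rows, then $\rho\ge n/p$. In the plate problem of [5] we have $p=3$, so $\rho$ is of order $n$.

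## 3. The Algorithm

Let $x_0$ be the ordinary least-squares solution. If $f(x_0)=0$ we are done. Otherwise scale $b$ so that $f(x_0)=1$. Comparing the $\ell_1$ and $\ell_2$ norms on $\mathbb R^N$ gives

$$N^{-1/2}\le f^*\le1. \tag{3.1}$$

From now on $\rho\le N$ denotes a given upper bound on the block rank. The need to know one is removed after Theorem 5.1. For $0<\delta\le1$ set

$$L=4\log(12N/\delta),\qquad\beta=\frac1{16L},\qquad R=2^{15}\rho L^3 .$$

For a vector $s>0$ of smoothing parameters define the smooth convex function

$$f_s(x)=\sum_is_i\log\Big(2\cosh\frac{|r_i(x)|}{s_i}\Big)=f(x)+\sum_is_i\,\varphi\Big(\frac{|r_i(x)|}{s_i}\Big), \tag{3.2}$$

where $\varphi(z)=\log(1+e^{-2z})$. Besides $x$ and $s$, the algorithm keeps a bound $G$ on the error and a matrix $H$, which is always of the form $M(v)$.

**The Algorithm**

0. Set $s=\mathbf 1$ and $H=M(\mathbf 1)$. While $\sum_is_i>2\rho$, put $v_i=1/s_i$, and replace $H$ by $M(v)$ and each $s_i$ by $(\sigma_i(v)s_i)^{1/2}$. Then set $x=x_0$ and $G=3\rho$.

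1. If $G\le\delta/\sqrt N$, stop and return $x$. Otherwise find $x^+$ with
$$f_s(x^+)\le f_s(x),\qquad|\nabla f_s(x^+)|_{H^{-1}}\le G/(8R). \tag{3.3}$$

2. Compute
$$z_i=\frac{|r_i(x^+)|}{s_i},\qquad a_i=1-\tanh z_i,\qquad d_i=\frac{a_i}{s_i},\qquad\theta=\frac{256\rho L}G,$$
and put
$$H^+=(1-\beta)H+\theta M(d),\qquad\frac1{(s_i^+)^2}=\frac{1-\beta}{s_i^2}+\frac{\theta d_i}{\sigma_i(d)},\qquad G^+=(1-\beta)G. \tag{3.4}$$

3. Replace $(x,s,H,G)$ by $(x^+,s^+,H^+,G^+)$ and go to step 1.

Step 1 is implemented in Section 5.

## 4. Convergence Analysis

Let $S(G)=\{x: f(x)\le f^*+G\}$. We prove that the following hold whenever step 1 is entered:

$$|A_ih|\le s_i|h|_H\quad\text{for all }i\text{ and }h, \tag{4.1}$$
$$f_s(x)\le f^*+G, \tag{4.2}$$
$$|x'-x''|_H\le R\quad\text{for all }x',x''\in S(G). \tag{4.3}$$

**Lemma 4.1.** *Step 0 ends after $O(L)$ rounds, and then (4.1)–(4.3) hold.*

*Proof.* Initially (4.1) holds, and $|h|_H\le\sum_i|A_ih|$. After each round, (4.1) holds by (2.1). The second inequality also persists, because with the old $s$ and $H$,
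$$h^TM(v)h=\sum_i|A_ih|^2/s_i\le|h|_H\sum_i|A_ih|.$$
By the Cauchy–Schwarz inequality, the new value of $\sum_is_i/\rho$ is at most the square root of the old one. This bounds the number of rounds.

At the end, $f_s(x_0)\le1+2\rho\le G$. Any two points of $S(G)$ are at $H$-distance at most $2(f^*+G)\le8\rho\le R$. □

Now consider one iteration that starts with (4.1)–(4.3). By (3.3), $x^+\in S(G)$. Define the smoothing errors at $x^+$, before and after the update, by
$$E_i=s_i\varphi(z_i),\qquad E=\sum_iE_i=f_s(x^+)-f(x^+),\qquad E^+=f_{s^+}(x^+)-f(x^+).$$
Since $t/(1+t)\le\log(1+t)\le2t/(1+t)$ for $0\le t\le1$, we have

$$\tfrac12a_is_i\le E_i\le a_is_i. \tag{4.4}$$

Also $f(x^+)\le4N$, $G>\delta/\sqrt N$, and $e^L\ge Le^{L/2}=144LN^2/\delta^2$. Hence

$$e^{-L}f(x^+)\le G/(32L). \tag{4.5}$$

The next lemma is weak duality with the slack terms retained.

**Lemma 4.2.** *For every $x'\in S(G)$,*
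$$\sum_ia_i|r_i(x')|\le f(x')-f(x^+)+2LE+G/4. \tag{4.6}$$

*Proof.* Write $r_i=r_i(x^+)$ and $y_i=(1-a_i)r_i/|r_i|$, with $y_i=0$ if $r_i=0$. Then $|y_i|=1-a_i$ and $\nabla f_s(x^+)=\sum_iA_i^Ty_i$. Therefore
$$f(x')-\sum_ia_i|r_i(x')|\ge\sum_iy_i^Tr_i(x')=f(x^+)-\sum_ia_i|r_i|+\nabla f_s(x^+)^T(x'-x^+).$$
The last term is at least $-G/8$, by (3.3) and (4.3). If $z_i\le L$, then $a_i|r_i|\le2LE_i$ by (4.4). If $z_i>L$, then $a_i\le2e^{-2L}$, and these terms total at most $G/8$ by (4.5). □

**Lemma 4.3.** $E^+\le E/2+G/(16L)$.

*Proof.* Let $E_i^+=s_i^+\varphi(|r_i|/s_i^+)$, which is increasing in $s_i^+$.

*Case 1: $\theta a_is_i\ge4\sigma_i(d)$.* By (3.4), $s_i^+\le s_i/2$. Since $\varphi$ is decreasing, $E_i^+\le E_i/2$.

*Case 2: $\theta a_is_i<4\sigma_i(d)$.* Now $E_i<4\sigma_i(d)/\theta$ by (4.4). Since $s_i^+\le s_i/(1-\beta)$,
$$E_i^+\le\frac{s_i}{1-\beta}\,\varphi((1-\beta)z_i).$$
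If $z_i\le L$, use $\log(1+ct)\le c\log(1+t)$ for $c\ge1$ to bound the right side by $e^{1/8}E_i/(1-\beta)\le2E_i$. If $z_i>L$, use $\varphi(z)\le e^{-2z}$ to bound it by $e^{-L}|r_i|$.

Summing over $i$ gives
$$E^+\le E/2+8\rho/\theta+e^{-L}f(x^+).$$
Each of the last two terms is at most $G/(32L)$. □

**Theorem 4.1.** *Conditions (4.1)–(4.3) hold throughout. The algorithm stops after at most $7L^2$ iterations, with $f(x)\le(1+\delta)f^*$.*

*Proof.* By (3.4), (4.1), and (2.1),
$$\frac{|A_ih|^2}{(s_i^+)^2}\le(1-\beta)|h|_H^2+\theta\,h^TM(d)h=|h|_{H^+}^2 .$$
So (4.1) is preserved.

Put $U=f_s(x^+)-f^*$, so that $E\le U\le G$. Taking $x'=x^*$ in (4.6) gives $f(x^+)-f^*\le2LE+G/4$, and hence $U\le3LE+G/4$. By Lemma 4.3,
$$f_{s^+}(x^+)-f^*=U-E+E^+\le U-\frac{U-G/4}{6L}+\frac G{16L}\le G-\frac G{16L}=G^+ .$$
So (4.2) is preserved.

Let $x',x''\in S(G^+)\subset S(G)$ and $h=x'-x''$. At both points the right side of (4.6) is at most $3LG$. Moreover $|A_ih|/s_i\le R$, by (4.1) and (4.3). Thus
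$$h^TM(d)h\le R\sum_ia_i\big(|r_i(x')|+|r_i(x'')|\big)\le6LGR .$$
Since $6LG\theta=1536\rho L^2\le\beta R$, we obtain $|h|_{H^+}^2\le(1-\beta)R^2+\beta R^2$. So (4.3) is preserved.

Finally, $G$ falls from $3\rho$ to $\delta/\sqrt N$ in at most $1+16L\log(3N^{3/2}/\delta)\le7L^2$ iterations. The error bound follows from (4.2) and (3.1). □

## 5. Counting the Least-Squares Problems

We distinguish two kinds of normal equations. A *scalar system* has matrix $M(v)$, as in CSSA. A *Newton system* has matrix $\sum_iA_i^TW_iA_i$, where each $W_i$ is positive definite and equals a multiple of the identity minus a positive semidefinite matrix of rank at most one.

Fix one execution of step 1. In this section, lengths, balls, and inner products of points refer to $|\cdot|_H$. Call a quantity *moderate* if it is at most $e^{O(L)}$. To compute *accurately* means with error at most $e^{-CL}$, where the absolute constant $C$ may be prescribed as large as needed. Its value affects only the constants in our bounds.

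By (3.4), $s_i\sqrt G$ never increases. Hence $\sum_is_i\le2\rho(3\rho/G)^{1/2}\le e^L$. The Hessian of the $i$th term of $f_s$ is at most $M_i/s_i\preceq s_iH$, so

$$0\preceq\nabla^2f_s\preceq e^LH. \tag{5.1}$$

We need a third-derivative estimate of the type used by Bach [2].

**Lemma 5.1.** *If $|h|_H\le1/3$ and $Q=h^T\nabla^2f_s(u)h$, then*
$$\tfrac16Q\le f_s(u+h)-f_s(u)-\nabla f_s(u)^Th\le\tfrac32Q. \tag{5.2}$$

*Proof.* Let $g(z)=\log(2\cosh z)$, $z(t)=|r+tc|$, and $\omega=|c|^2-\dot z^2\ge0$. For $\chi(t)=g(z(t))$ and $z>0$,
$$\chi''=g''\dot z^2+\frac{g'\omega}z,\qquad\chi'''=g'''\dot z^3-3\dot z\omega\,\frac{g'-zg''}{z^2}.$$
We have $|g'''|\le2g''$. Also $zg''/g'=2z/\sinh2z$ lies in $[1-z,1]$, so $0\le g'-zg''\le zg'$. Hence $|\chi'''|\le3|c|\chi''$, and by continuity this also holds where $z=0$.

Apply this with $c=A_ih/s_i$ and use (4.1). The second derivative of $t\mapsto f_s(u+th)$ then stays between $Q/e$ and $eQ$ on $[0,1]$. Integrating twice gives (5.2). □

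**Lemma 5.2.** *Suppose that $|\nabla f_s(y)|_{H^{-1}}$, $\lambda$, and $1/\lambda$ are moderate. Then the minimizer of*
$$\Phi(u)=f_s(u)+\tfrac\lambda2|u-y|_H^2\quad\text{subject to}\quad|u-y|_H\le\tfrac16 \tag{5.3}$$
*can be computed accurately with $O(L^2)$ Newton systems, or with $O(\rho L^3)$ scalar systems.*

*Proof.* Inequality (5.2) also holds for $\Phi$. From a feasible $u$, move to the minimizer over the ball of the model
$$\Psi(u+h)=\nabla\Phi(u)^Th+\tfrac32h^T\nabla^2\Phi(u)h .$$
By (5.2), $\Psi$ bounds the change in $\Phi$ from above. If $\bar u$ solves (5.3), the choice $h=(\bar u-u)/9$ gives $\Psi\le(\Phi(\bar u)-\Phi(u))/9$. So each move multiplies the error in value by at most $8/9$, apart from the error made in minimizing $\Psi$. Start at $y$. By strong convexity, $O(L)$ accurate moves determine $\bar u$ accurately.

To minimize $\Psi$, let $u(\mu)$ be the unconstrained minimizer of $\Psi+\frac\mu2|\cdot-y|_H^2$ for $\mu\ge0$. It is found from the Newton system with matrix
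$$B=3\nabla^2f_s(u)+(3\lambda+\mu)H .$$
The distance $|u(\mu)-y|_H$ is nonincreasing in $\mu$, has a moderate Lipschitz constant, and is below $1/6$ for some moderate $\mu$. So $O(L)$ bisection steps, with accurate solutions, either find that $u(0)$ is feasible or make this distance equal to $1/6$, in both cases up to the prescribed error. Then $u(\mu)$ minimizes $\Psi$ over a ball whose radius is accurately $1/6$. Since $\Psi$ has a moderate Lipschitz constant on the unit ball about $y$, projecting the computed point onto the feasible ball gives an accurate move. This proves the first count.

For the second count, write
$$B=M(v)-\sum_ic_iA_i^Tn_in_i^TA_i,$$
where $n_i$ is a unit vector along $r_i(u)$, $0\le c_i\le v_i$, and $M(v)\preceq(3e^L+3\lambda+\mu)H$. The eigenvalues of $M(v)^{-1}B$ lie in $[e^{-O(L)},1]$, and
$$\operatorname{tr}\big(I-M(v)^{-1}B\big)\le\sum_i\sigma_i(v)\le\rho .$$
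Hence at most $2\rho$ eigenvalues $t_j$ are below $1/2$. The polynomial $(1-t)^J\prod_j(1-t/t_j)$ equals $1$ at $0$ and is at most $2^{-J}e^{O(\rho L)}$ in absolute value on the spectrum. Conjugate gradients preconditioned by $M(v)$ therefore solve the Newton system accurately with $O(\rho L)$ scalar systems. □

The following is a form of the ball acceleration of [7], with damping as in [6]. We include a short proof.

**Lemma 5.3.** *Step 1 can be carried out by solving $O(R^{2/3}L)$ problems of the form (5.3) accurately.*

*Proof.* Let $x_s$ minimize $f_s$. Suppose that $x$ satisfies (4.2) and $f_s(x)-f_s(x_s)\le\Delta$, where $\Delta$ and $1/\Delta$ are moderate. By (4.3), $|x-x_s|_H\le R$. We show how to halve $\Delta$.

Put $\eta=(6R)^{-2/3}$ and $\lambda=36\eta\Delta$, so that $\lambda\eta^2R^2=\Delta$. Start with $z=x$. In each step, let $y=(1-\eta)x+\eta z$, let $u$ solve (5.3), and put
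$$z'=z+(u-y)/\eta,\qquad x'=\text{a minimizer of }f_s\text{ on the segment }[x,u].$$
The optimality condition for (5.3) is $\nabla f_s(u)=(\lambda/\alpha)H(y-u)$ with $0<\alpha\le1$. Here $\alpha=1$ unless $|u-y|_H=1/6$.

Let $w=(1-\eta)x+\eta x_s$. Then $w-y=\eta(x_s-z)$ and $w-u=\eta(x_s-z')$. By convexity,
$$(1-\eta)f_s(x)+\eta f_s(x_s)\ge f_s(w)\ge f_s(u)+\frac\lambda{2\alpha}\big(|y-u|_H^2+|w-u|_H^2-|w-y|_H^2\big).$$
Also $f_s(x')\le(1-\alpha)f_s(x)+\alpha f_s(u)$. So the quantity
$$P=f_s(x)-f_s(x_s)+\tfrac12\lambda\eta^2|x_s-z|_H^2$$
satisfies
$$P'\le P-\alpha\eta\big(f_s(x)-f_s(x_s)\big)-\tfrac\lambda2|y-u|_H^2. \tag{5.4}$$
Initially $P\le3\Delta/2$. While $f_s(x)-f_s(x_s)>\Delta/2$, one of the two subtracted terms is at least $\eta\Delta/2$.

Perform $\lceil6/\eta\rceil$ steps, computing $u$ and $x'$ accurately and never increasing $f_s$. As long as $P\le4\Delta$, all points lie within $O(R)$ of $x_s$. By (5.1) all gradients are then moderate, so the errors can be made to add at most $\eta\Delta/4$ to (5.4). This in turn keeps $P\le4\Delta$. Each step with error above $\Delta/2$ still lowers $P$ by $\eta\Delta/4$, so the final error is at most $\Delta/2$.

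Starting from $\Delta=G$, we reach $\Delta\le(G/8R)^2/(2e^L)$ after $O(L)$ halvings. By (5.1), this implies (3.3). □

**Theorem 5.1.** *For every instance of* (P) *with block rank at most $\rho$, and every $0<\delta\le1$, the algorithm finds $x$ with $f(x)\le(1+\delta)f^*$. It uses $O(L^2)$ evaluations of the block leverages (2.1), and either*
$$O(\rho^{2/3}L^7)\ \text{Newton systems}\qquad\text{or}\qquad O(\rho^{5/3}L^8)\ \text{scalar systems},$$
*where $L=4\log(12N/\delta)$. The remaining work, per system, consists of $O(1)$ products with the matrices $A_i$ and $A_i^T$, vector operations, and $O(N)$ evaluations of elementary functions.*

*Proof.* Multiply the counts in Theorem 4.1, Lemma 5.3, and Lemma 5.2, using $R^{2/3}=O(\rho^{2/3}L^2)$. Each line search in Lemma 5.3 takes $O(L)$ evaluations of a directional derivative. □

The value of $\rho$ need not be known. Section 4 uses it only through the inequality $\sum_i\sigma_i\le\rho$ for the leverages that are actually computed, and conjugate gradients can be stopped by a residual test. We may therefore start with $\rho=1$ and restart with $\min(2\rho,N)$ whenever the inequality fails. The numbers of systems keep their order, and the number of leverage evaluations becomes $O(L^3)$.

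In general the leverages are obtained from a factorization of $M(v)$. When $M(v)$ is diagonal, both the leverages and the scalar systems take linear time.

**Corollary 5.1.** *Suppose that the $A_i$ have $K$ rows in all, each with one nonzero entry. Then* (P) *is solved to relative accuracy $\delta$ in $O(K\rho^{5/3}L^8)$ arithmetic and elementary function operations. In particular, for the geometric median of $N$ points in $\mathbb R^n$ whose entries are missing independently with a fixed probability, the count is $O(Nn\,L^8\log^{5/3}(2Nn))$ with probability at least $1-1/(Nn)$.*

The second statement follows from (2.3).

## 6. A Square-Root Bound via Independent Sequences

The Lee–Sidford barrier [15] chooses weights by maximizing a determinant. We now replace the determinant by a maximum-weight subsystem. This gives the exponent $1/2$ for a sequential rank, provided that the weights are supplied by an oracle.

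Let $X=12N/\delta$. Consider pairs $(i,c)$, where $c$ is a power of $2$ in $[1,X^{20}]$. A sequence of such pairs is *independent* if, for every $l$,
$$c_lM_{i_l}\not\preceq M(\mathbf 1)+\sum_{j<l}c_jM_{i_j}. \tag{6.1}$$
Subsequences of independent sequences are independent. Let $\kappa$ be the greatest length of an independent sequence, and put $m=\kappa+1$. The definition resembles the eluder dimension [19] and online leverage [10].

Each pair more than doubles the determinant of the matrix on the right of (6.1). It also more than doubles the coefficient of $M_{i_l}$ there, which stays below $2X^{20}$. Since $\log_2(2X^{20})\le8L$,
$$\kappa\le8L\min(n,N),\qquad m\le X^2 .$$
In Example 1 with $\gamma=1$, determinants of order $k$ give $\kappa\le8Lk$. In Example 3, each value of $c$ occurs at most $\ell$ times, so $\kappa\le8L\ell$.

For $\zeta\in\mathbb R^N$ define the convex function
$$\Gamma(\zeta)=\frac1N\sum_i\zeta_i+\max\sum_l\Big(\zeta_{i_l}-\frac12\log\frac{c_l}{X^{10}}\Big),$$
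where the maximum is over all independent sequences, including the empty one.

**Lemma 6.1.** *Every $\tau\in\partial\Gamma(\zeta)$ satisfies $\tau_i\ge1/N$ and $\sum_i\tau_i\le m$. If $X^{-9}\le e^{2\zeta_i}\le X^9$ for all $i$, then*
$$e^{2\zeta_i}M_i\preceq2\sum_j\tau_je^{2\zeta_j}M_j\quad\text{for all }i .$$

*Proof.* The assertions are linear in $\tau$. So we may take $\tau_j$ to be $1/N$ plus the multiplicity of $j$ in one maximizing sequence. The first two assertions are then clear.

Put $v_i=X^{10}e^{2\zeta_i}\in[X,X^{19}]$. Every pair of the sequence has $c_l\le v_{i_l}$, since otherwise deleting it would increase the sum. Let $c$ be the largest power of $2$ strictly below $v_i$. Appending $(i,c)$ would increase the sum, so it must violate (6.1). Since $v_j/N\ge1$,
$$\tfrac12v_iM_i\preceq M(\mathbf 1)+\sum_lc_lM_{i_l}\preceq\sum_j\tau_jv_jM_j .\qquad\square$$

Let $\nu=3L$, and for $t\ge1$ define
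$$\Lambda(u)=\min_\zeta\Big\{\Gamma(\zeta)+\frac1\nu\sum_ie^{\nu(u_i-\zeta_i)}\Big\},\qquad J(x,w)=\frac12\sum_i\Big(\frac{|r_i(x)|^2}{w_i}+w_i\Big),$$
$$F_t(x)=\min_{w>0}\{tJ(x,w)+\Lambda(-\log w)\}. \tag{6.2}$$
The minima are attained by coercivity. A *weight oracle* returns minimizers $w$ and $\zeta$ in (6.2). It sees $x$ and $b$ only through the $N$ numbers $|r_i(x)|$. Since $\Gamma$ involves exponentially many sequences, we make no claim about its cost.

**Theorem 6.1.** *Given a weight oracle,* (P) *can be solved to relative accuracy $\delta$ with $O(\sqrt{\kappa+1}\,L^2)$ Newton systems and as many oracle calls.*

*Proof.* We maintain
$$F_t(x)-\inf F_t\le2,\qquad1\le t\le X^3. \tag{6.3}$$
This holds at $t=1$, $x=x_0$. Indeed, let $F^0$ be the value of (6.2) for $t=1$ with all residuals replaced by zero. Then $F_1\ge F^0$ everywhere. Adding $|r_i(x_0)|$ to the weights that attain $F^0$ shows that $F_1(x_0)\le F^0+f(x_0)$.

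*The weights.* Assume (6.3). Let $w,\zeta$ be the oracle's answer, $u=-\log w$, $r_i=r_i(x)$, and $\tau_i=e^{\nu(u_i-\zeta_i)}$. Then $\tau\in\partial\Gamma(\zeta)$, and for all $c\in\mathbb R^N$,
$$\tau^Tc\le\Lambda(u+c)-\Lambda(u)\le\frac1\nu\sum_i\tau_i(e^{\nu c_i}-1). \tag{6.4}$$
The upper bound is obtained by keeping $\zeta$ fixed. The lower bound then follows from the convexity of $\Lambda$. Optimality of $w$ gives
$$tw_i^2=t|r_i|^2+2\tau_iw_i. \tag{6.5}$$

Compare $(x,w)$ with the point $(x+x^*)/2$ and the weights $(w_i+|r_i(x^*)|)/2$. There $J$ is at most $(J(x,w)+f^*)/2$, and $\Lambda$ is larger by at most $m\log2$. So (6.3) gives
$$f(x)\le J(x,w)\le f^*+6m/t. \tag{6.6}$$
By (6.5) and (6.6), $2/(Nt)\le w_i\le14m$, so $X^{-4}\le w_i\le X^4$. Moreover $|u_i-\zeta_i|=|\log\tau_i|/\nu\le1/6$. Lemma 6.1 now yields
$$M_i/w_i^2\preceq4\sum_j\tau_jM_j/w_j^2. \tag{6.7}$$

*A local norm.* For $h\in\mathbb R^n$ and $\xi\in\mathbb R^N$ write $p_i=A_ih-\xi_ir_i$, and define
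$$\|h\|^2=\min_\xi\sum_i\big(t|p_i|^2/w_i+\tau_i\xi_i^2\big). \tag{6.8}$$
The matrix of this quadratic form is that of a Newton system. Since $2\tau_i\le tw_i$ and $|r_i|\le w_i$, we have $\sum_j\tau_j|A_jh|^2/w_j^2\le2\|h\|^2$. So (6.7) gives $|A_ih|\le3w_i\|h\|$. The minimizer in (6.8) is $\xi_i=t\,r_i^TA_ih/(t|r_i|^2+\tau_iw_i)$, and it satisfies $|\xi_i|\le6\|h\|$.

Put $g=t\sum_iA_i^Tr_i/w_i$. For any $\xi_i>-1$, (6.5) gives the identity
$$tJ(x+h,w(1+\xi))-tJ(x,w)=g^Th+\sum_i\Big(\tau_i\xi_i+\frac{t|p_i|^2}{2w_i(1+\xi_i)}\Big), \tag{6.9}$$
where the product $w(1+\xi)$ is taken componentwise. One Newton system gives the dual norm $\|g\|_*$ and the direction of steepest descent.

*Case 1: $\|g\|_*>1/48$.* For $\|h\|\le1/(12\nu)$, use the minimizer $\xi$ of (6.8) in (6.9) and (6.4). For $|\xi_i|\le1/(2\nu)$ we have $\xi_i+((1+\xi_i)^{-\nu}-1)/\nu\le2\nu\xi_i^2$. Hence
$$F_t(x+h)\le F_t(x)+g^Th+2\nu\|h\|^2 .$$
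A steepest descent step of length $1/(192\nu)$ lowers $F_t$ by at least $1/(18432\nu)$. By (6.3), this case occurs $O(L)$ times for each $t$.

*Case 2: $\|g\|_*\le1/48$.* Let $\vartheta=m^{-1/2}$ and $t'=(1+\vartheta)t$. Define
$$B(h)=\inf_{\xi>-1}\sum_i\Big(\frac{t|p_i|^2}{2w_i(1+\xi_i)}+\tau_i\big(\xi_i-\log(1+\xi_i)\big)\Big).$$
Combine (6.9), the lower bound in (6.4), and the inequality $\vartheta\xi_i+\frac12(\xi_i-\log(1+\xi_i))\ge-\vartheta^2$. For every $h$ this gives
$$F_{t'}(x+h)-F_{t'}(x)\ge-\tfrac1{24}\|h\|+\tfrac12B(h)-1. \tag{6.10}$$
At the infimum defining $B(h)$,
$$w_i(1+\xi_i)=\tau_i/t+\big(\tau_i^2/t^2+|r_i+A_ih|^2\big)^{1/2}.$$
Hence $|\xi_i|\le|A_ih|/w_i\le3\|h\|$. It follows that $B(h)\ge\|h\|^2/4$ when $\|h\|\le1/3$. Since $B$ is convex and $B(0)=0$, we have $B(h)\ge\|h\|/12$ otherwise. Thus the right side of (6.10) is always at least $-2$, and we may replace $t$ by $t'$ in the first inequality of (6.3).

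Stop as soon as $t\ge6m\sqrt N/\delta$. This takes $O(\sqrt mL)$ increases of $t$ and keeps $t\le X^3$. By (6.6) and (3.1), $f(x)\le(1+\delta)f^*$. □

We do not know whether the exponent $2/3$ in Theorem 5.1 can be lowered to $1/2$ without such an oracle.
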